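# Dual Block Minimization without Augmentation: What the Stalled Iterates Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual block minimization trains a model by loading one block of data at a time. When the regularizer is not strongly convex, the method can stall at a suboptimal dual point while its primal iterates keep jumping, and it has therefore been replaced by an augmented version. In this paper, we ask what the unrepaired method computes, and show that the answer lies in the average of its iterates. For the square loss and any convex regularizer, this average approaches the optimal objective up to a factor $\chi$ that compares the arithmetic and harmonic means of the block Gram matrices. For the Lasso, $\chi$ is the exact worst-case ratio of every design with full-rank blocks, and it equals one precisely when the Gram matrices agree. We extend the bound to other losses and to high-dimensional sparse problems. Finally, for Gaussian designs with strong signals, the second half of a *single* pass gives the oracle estimation rate. This is a logarithmic factor better than the global optimum that the method fails to reach.

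## 1 Introduction

When a training set does not fit into memory, it is natural to do as much work as possible on each block of data before loading the next. The block minimization method of Yu et al. [18] does this for linear SVM by optimizing all dual variables of the loaded block. Yen, Lin and Lin [17] extended it to general regularized Empirical Risk Minimization (ERM) and found that the extension breaks down for regularizers such as the L1-norm. In their experiments its objective fluctuates and stops improving. They restored convergence with a proximal term and an outer loop.

To our knowledge, the iterates of the method without this repair have never been analyzed. Averaging is a standard way to recover a primal solution from a dual method [9, 13], but those arguments need the dual objective to approach its optimum, which fails here. Two other lines of work come closer. Without a regularizer, the method reduces to averaging independent least-squares fits, whose statistical efficiency depends on means of Gram matrices [5]. With the L1-norm, its first pass is a Bregman iteration [10] that uses fresh data at each step. For the continuous-time Bregman flow on a fixed data set, Osher et al. [11] showed that the time average equals the Lasso while true variables are only added. They also showed that the flow reaches the oracle estimator under an irrepresentable condition.

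In this paper, we first bound the objective of the averaged iterates for an arbitrary convex regularizer, arbitrary responses and an arbitrary order within each pass. The bound depends on how much the blocks differ from one another, but not on their common conditioning. We show that it is exact for the Lasso, and extend it to other losses and to blocks with fewer samples than features.

We then study a single pass over $N$ samples from an $s$-sparse model in dimension $d$. Methods designed for streams attain the rate $s\log d/N$, up to logarithms [1, 7, 14], and a separate selection stage can improve on it [6]. Averaging debiased Lasso fits attains it for sub-Gaussian designs with blocks of size about $s\sqrt{N\log d}$ [8]. We show that, for Gaussian designs, plain dual block minimization attains this rate, and attains the oracle rate $s/N$ for strong signals. Blocks of size about $s\log d+(N\log d)^{1/3}$ suffice. No step size, debiasing matrix, selection stage or irrepresentable condition is needed.

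## 2 Problem Setup

We consider a data set split into $K\ge2$ blocks $(\Phi_k,y_k)$ and the problem

$$\min_{w\in\mathbb R^d}\ F(w)=R(w)+\sum_{k=1}^K f_k(w),\qquad f_k(w)=\tfrac12\|\Phi_kw-y_k\|^2, \tag{1}$$

where $R\ge0$ is closed, proper and convex. Only Theorem 3 uses other losses. We write $(\Phi,y)$ for the stacked data, $H_k=\Phi_k^T\Phi_k$, and $\bar H=\frac1K\sum_kH_k$. We assume that either all $H_k\succ0$ or $R(w)=\lambda\|w\|_1$ with $\lambda>0$ (the Lasso). A minimizer is denoted by $w^*$ and the optimal value by $F^*$.

**Definition 1 (Imbalance).** *For $H_1,\dots,H_K\succ0$, let*

$$\chi=\lambda_{\max}\Big(\bar H\cdot\frac1K\sum_kH_k^{-1}\Big),\qquad \psi=\frac1K\sum_k\lambda_{\max}(\bar HH_k^{-1}).$$

*The restricted versions $\chi_n,\psi_n$ are the largest values obtained by keeping only a set of at most $n$ features.*

Both $\chi$ and $\psi$ are invariant under invertible linear maps of the features. Lemma 1 in the appendix shows that $\chi\ge1$, with equality iff all $H_k$ agree. It also shows that, for $M\succ0$ and $a>0$,

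$$aM\preceq H_k\preceq bM\ \ \forall k\quad\Longrightarrow\quad \chi\le1+\frac{(b-a)^2}{4ab},\qquad\psi\le\frac ba. \tag{2}$$

Thus $\chi-1$ is of second order in the differences between blocks.

**Definition 2 (Gaussian Sparse Model).** *Each block has $m$ rows, and $N=Km$. The rows are independent $\mathcal N(0,\Sigma)$ vectors with $\kappa^{-1}I\preceq\Sigma\preceq I$. The responses are $y=\Phi w^\natural+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. The support $S$ of $w^\natural$ has size $s\ge1$, and $s_\beta$ counts the $j\in S$ with $|w_j^\natural|<\beta$.*

## 3 Dual Block Minimization

With $\mu=\Phi^T\alpha$, the dual objective of (1) is $G(\alpha)=-R^*(-\mu)-\frac12\|\alpha\|^2-\langle\alpha,y\rangle$. Expanding the square gives

$$F(w)-G(\alpha)=\tfrac12\|\Phi w-y-\alpha\|^2+\big[R(w)+R^*(-\mu)+\langle\mu,w\rangle\big]. \tag{3}$$

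The bracket is nonnegative, and it vanishes iff $-\mu\in\partial R(w)$.

Algorithm 1 of [17] starts from $\alpha=0$ and maintains $\mu=\sum_k\gamma_k$, where $\gamma_k=\Phi_k^T\alpha_k$. When block $k$ is loaded, it computes

$$w_k\in\arg\min_w\ R(w)+f_k(w)+\langle\mu-\gamma_k,w\rangle \tag{4}$$

and sets $\alpha_k=\Phi_kw_k-y_k$, so that $\gamma_k=\nabla f_k(w_k)$. The updated $\mu$ satisfies

$$-\mu\in\partial R(w_k). \tag{5}$$

For the Lasso, (5) keeps $\|\mu\|_\infty\le\lambda$. Subproblem (4) is then piecewise quadratic and bounded below, so it has a solution even if $H_k$ is singular.

As in the implementation of [17], each *pass* visits every block once. Let $\alpha^t$ be the dual iterate after pass $t$, and let $g_t=F^*-G(\alpha^t)$. The gaps $g_t$ are nonincreasing and $g_0\le F^*$, but they need not tend to zero. Indeed, when $R^*$ is not differentiable, $K$ different models can satisfy (5) with the same $\mu$. The algorithm then returns these models in turn forever. Section 5 gives an example.

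## 4 Averaged Block Minimization

### 4.1 Algorithm

The set of models satisfying (5) for a given $\mu$ is convex. So at a stalled point the mean $\bar w$ of the block solutions also satisfies (5). If the $H_k$ agree, then $\mu=\sum_k\nabla f_k(w_k)=\sum_k\nabla f_k(\bar w)$, and (5) becomes the optimality condition of (1). We therefore keep the iteration and change only its output.

**Algorithm 1** Averaged Block Minimization

```
1. Set alpha = 0 and mu = 0.
for t = 1, 2, ... do
    for each block k, in any order, do
        2.1. Load block k and solve (4) for w_k.
        2.2. Update alpha_k and mu.
    end for
    3. Output the mean of w_1, ..., w_K.
end for
```

We denote the output of pass $t$ by $\bar w^t$. For estimation we also use a weighted average of the first pass. Its order is chosen independently of the data and labeled $1,\dots,K$. After discarding $q$ blocks, the average is

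$$\hat w_q=\frac{\sum_{k>q}m_kw_k}{\sum_{k>q}m_k},\qquad m_k=m-\|w_k\|_0. \tag{6}$$

### 4.2 Analysis

The first four theorems are deterministic and are proved in Appendix-A.

**Theorem 1 (Averaged Convergence).** *Suppose all $H_k\succ0$. For every regularizer and every pass $t\ge1$,*

$$F(\bar w^t)-F^*\le(\chi-1)g_t+2\sqrt{\psi\,g_t(g_{t-1}-g_t)}. \tag{7}$$

*Consequently,*

$$\limsup_{t\to\infty}F(\bar w^t)\le\chi F^*,\qquad F\Big(\frac1T\sum_{t=1}^T\bar w^t\Big)\le\Big(\chi+2\sqrt{\psi/T}\Big)F^*. \tag{8}$$

When the Gram matrices agree, the relative error after $T$ passes is at most $2/\sqrt T$, whatever the regularizer, dimension, conditioning and number of blocks. The factor $\chi$ cannot be improved for any design.

**Theorem 2 (Exact Ratio).** *Fix a design with all $H_k\succ0$, a value $\lambda>0$, and the block orders. For the Lasso,*

$$\sup_{y\ne0}\ \limsup_{t\to\infty}\frac{F(\bar w^t)}{F^*}=\chi.$$

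*In particular, $F(\bar w^t)\to F^*$ for all responses if and only if $H_1=\dots=H_K$.*

The second-order dependence on imbalance also holds for other losses. The iteration is still (4), with $\gamma_k=0$ initially and $\gamma_k=\nabla f_k(w_k)$ after each visit.

**Theorem 3 (General Losses).** *Let the $f_k\ge0$ be twice continuously differentiable with $aM\preceq\nabla^2f_k\preceq bM$, where $a>0$ and $M\succ0$. Then (8) holds with $1+(b-a)^2/(4a^2)$ in place of $\chi$ and $b/a$ in place of $\psi$.*

For the Lasso, the blocks only need to be compared on sparse vectors. Let $\mu^*=\Phi^T(\Phi w^*-y)$ and $I^*=\{j:|\mu_j^*|>\lambda/2\}$.

**Theorem 4 (High-Dimensional Lasso).** *Suppose every principal submatrix of size at most $n$ of every $H_k$ has eigenvalues in $(0,\Lambda]$. If*

$$n>|I^*|+16K\Lambda g_{t-1}/\lambda^2,$$

*then (7) holds with $\chi_n,\psi_n$ for pass $t$ and all later passes.*

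We now turn to the Lasso under Definition 2. Put $L=\log(2dK)$ and assume

$$\lambda=A\sigma\sqrt{NL},\qquad m\ge A^2sL,\qquad m^3\ge A^2NL. \tag{9}$$

From here on, $A_0$, $C$ and $c$ denote positive constants depending only on $\kappa$. The following results are proved in Appendix-B.

**Theorem 5 (One-Pass Estimation).** *Assume (9) with $A\ge A_0$. There is an event $\Omega$ of probability at least $1-C/(dK)$ on which every block solution of the first pass is unique and $Cs$-sparse. Moreover, for every $\beta>0$ and integer $0\le q\le K/2$,*

$$\mathbb E\big[\|\hat w_q-w^\natural\|^2\mathbf 1_\Omega\big]\le C\frac{\sigma^2s}{N}+C\frac{\lambda^2}{N^2}\left[s_\beta+s\Big(1+\frac{m\beta}{2\kappa\lambda}\Big)^{-q}\right]. \tag{10}$$

For fixed $A$, this is $O(\sigma^2sL/N)$ with no assumption on the size of the coefficients. The next result compares both averages with the global optimum.

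**Corollary 1 (Comparison with the Optimum).** *The event $\Omega$ can be chosen so that the following hold.*

*(i) If $m\ge A^2KsL$, then on $\Omega$,*

$$\limsup_{t\to\infty}F(\bar w^t)-F^*\le C\,\frac{K^2sL}{m}\cdot\frac{s\lambda^2}{N}.$$

*(ii) Let $q=\lfloor K/2\rfloor$, and suppose $\min_{j\in S}|w_j^\natural|\ge\beta_0:=\frac{2\kappa\lambda}{m}\big((A^2L)^{1/q}-1\big)$. Then*

$$\mathbb E\big[\|\hat w_q-w^\natural\|^2\mathbf 1_\Omega\big]\le C\frac{\sigma^2s}{N},\qquad\text{while on }\Omega,\quad\|w^*-w^\natural\|^2\ge\frac{A^2L}{31}\cdot\frac{\sigma^2s}{N}$$

*and $F(w^\natural)-F^*\ge cs\lambda^2/N$.*

Thus, for $m\gg K^2sL$, the full average solves the Lasso to well below its statistical precision $s\lambda^2/N$. For strong signals, the tail of the first pass is more accurate than the Lasso solution itself. If $K\ge\log(A^2L)$, then $\beta_0\le40\kappa\log(A^2L)\,\lambda/N$, only a doubly logarithmic factor above the Lasso threshold $\lambda/N$.

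### 4.3 Practical Issues

#### 4.3.1 Cost of Averaging

Each average needs one extra $d$-dimensional accumulator and no extra I/O. The average $\bar w^t$ is the one to use for minimizing (1), and $\hat w_q$ is the one to use for estimating a sparse model.

#### 4.3.2 Scope of the Guarantees

The analysis assumes that (4) is solved exactly. Theorem 2 shows that averaging does not replace augmentation when an exact optimum is required on unbalanced blocks. Theorem 5 relies on the Gaussian design, and we do not claim that the last condition in (9) is necessary. Corollary 1 compares estimators at the same value of $\lambda$.

## 5 Example

The effects above can be seen in one dimension. Let $K$ be even, $f_k(w)=\frac12(w-1)^2$ and $R(w)=\frac K2|w|$. Then $w^*=1/2$ and $F^*=3K/8$.

Each of the first $K/2$ blocks returns $w_k=0$ and lowers $\mu$ by one. The linear term in (4) then cancels the penalty on $w\ge0$, so each remaining block returns $w_k=1$. Later passes change nothing.

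Every iterate has objective $\frac43F^*$, and the dual value stays at $\frac23F^*$. Nevertheless, the mean of each pass is exactly $w^*$. The mean of the second half of the first pass is $1$, the coefficient that generated the data.

## 6 Appendix-A. Convergence of the Average

### 6.1 Square Loss

**Lemma 1 (Averaging Operator).** *For $e_1,\dots,e_K\in\mathbb R^d$ with mean $\bar e$,*

$$\sum_k\|\Phi_k(e_k-\bar e)\|^2\le\chi\sum_k\|\Phi_ke_k\|^2,$$

*with equality for some nonzero tuple. Furthermore, $\chi\ge1$ with equality iff all $H_k$ agree, and (2) holds.*

*Proof.* Give tuples the squared norm $\sum_k\|\Phi_ke_k\|^2$, and let $\Pi(e_1,\dots,e_K)=(\bar e,\dots,\bar e)$. The smallest squared norm of a tuple with mean $u$ is $K^2u^T(\sum_kH_k^{-1})^{-1}u$. Its image has squared norm $Ku^T\bar Hu$. Hence $\|\Pi\|^2=\chi$. Every projection $\Pi\ne0,I$ in a Hilbert space satisfies $\|I-\Pi\|=\|\Pi\|$ [15], which gives the first claim.

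A nonzero projection has norm at least one, with equality iff it is orthogonal. Here orthogonality means $\sum_ku^TH_ke_k=0$ for all $u$ whenever $\sum_ke_k=0$. This holds iff all $H_k$ agree.

For (2), change coordinates so that $M=I$. Then $abH_k^{-1}\preceq(a+b)I-H_k$. Averaging over $k$ gives $\chi\le\max_xx(a+b-x)/(ab)=(a+b)^2/(4ab)$. The bound on $\psi$ is immediate. □

*Proof of Theorem 1.* Apply (3) at $w=w_k$ before and after the update of block $k$. By (5) the bracket vanishes afterwards, so $G$ increases by at least half the squared change of $\alpha_k$. Also apply (3) at $w^*$, with $\alpha^*=\Phi w^*-y$. We obtain

$$\|\alpha^t-\alpha^{t-1}\|^2\le2(g_{t-1}-g_t),\qquad\|\alpha^t-\alpha^*\|^2\le2g_t. \tag{11}$$

Fix pass $t$ and let $e_k=w_k-w^*$, so that $\alpha_k^t-\alpha_k^*=\Phi_ke_k$. Let $\alpha^{(k)},\mu^{(k)}$ be the dual variables just after block $k$ is updated, and let $\mu^t=\Phi^T\alpha^t$. Convexity and (5) give

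$$R(\bar w^t)-R(w^*)+\langle\mu^t,\bar e\rangle\le E:=\frac1K\sum_k\langle\mu^t-\mu^{(k)},e_k\rangle. \tag{12}$$

Subtracting (3) at $(w^*,\alpha^t)$ from (3) at $(\bar w^t,\alpha^t)$ yields

$$F(\bar w^t)-F^*\le\frac12\sum_k\|\Phi_k(e_k-\bar e)\|^2-\frac12\sum_k\|\Phi_ke_k\|^2+E\le(\chi-1)g_t+E,$$

by Lemma 1 and (11).

Each block of $\alpha^{(k)}$ comes from either $\alpha^t$ or $\alpha^{t-1}$. Moreover, $\|\Phi e_k\|^2\le K\lambda_{\max}(\bar HH_k^{-1})\|\Phi_ke_k\|^2$. By Cauchy–Schwarz,

$$E\le\|\alpha^t-\alpha^{t-1}\|\cdot\frac1K\sum_k\|\Phi e_k\|\le\sqrt\psi\,\|\alpha^t-\alpha^{t-1}\|\,\|\alpha^t-\alpha^*\|.$$

With (11), this proves (7).

Finally, $g_t\le g_0\le F^*$ and $g_{t-1}-g_t\to0$. Also $\sum_{t\le T}\sqrt{g_{t-1}-g_t}\le\sqrt{Tg_0}$. These facts and the convexity of $F$ give (8). □

*Proof of Theorem 2.* Theorem 1 gives the upper bound. For the lower bound, take a tuple attaining equality in Lemma 1, scaled so that $\sum_k\|\Phi_ke_k\|^2=2$. Choose $u$ so that every $u+e_k$ has positive entries. Set $y_k=\tau\Phi_k(u+e_k)$, with $\tau$ large.

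The first block visited, say $i$, returns the positive vector $w_i=\tau(u+e_i)-\lambda H_i^{-1}\mathbf 1$ and sets $\mu=-\lambda\mathbf 1$. Every other block then returns $w_k=\tau(u+e_k)$ with $\alpha_k=0$. Later passes solve the same subproblems again. Therefore

$$F(\bar w^t)=\chi\tau^2+O(\tau),\qquad F^*\le F(\tau u)=\tau^2+O(\tau).$$

Letting $\tau\to\infty$ completes the proof. □

### 6.2 General Losses

*Proof of Theorem 3.* Write $\|x\|_M^2=x^TMx$. Use the dual $G=-R^*(-\mu)-\sum_kf_k^*(\gamma_k)$, which is nonnegative at the start, and define $g_t$ from it. Identity (3) holds with its first term replaced by

$$B(w)=\sum_kB_k(w),\qquad B_k(w)=f_k(w)+f_k^*(\gamma_k)-\langle\gamma_k,w\rangle.$$

Each $B_k$ has minimum zero and the same Hessian as $f_k$.

An update of block $k$ raises $G$ by at least the old value of $B_k(w_k)$. By smoothness, this is at least $\|\gamma_k^{\rm new}-\gamma_k^{\rm old}\|_{M^{-1}}^2/(2b)$. At the end of a pass, each $B_k$ is minimized at $w_k$. Hence

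$$\|\mu^t-\mu^{(k)}\|_{M^{-1}}^2\le2bK(g_{t-1}-g_t),\qquad\sum_k\|e_k\|_M^2\le\frac2aB(w^*)\le\frac{2g_t}a.$$

The quantity in (12) therefore satisfies $E\le2\sqrt{(b/a)g_t(g_{t-1}-g_t)}$. As before, $F(\bar w^t)-F^*\le B(\bar w^t)-B(w^*)+E$.

We have $\nabla B(\bar w^t)=\sum_kM_k(\bar e-e_k)$ for averaged Hessians $aM\preceq M_k\preceq bM$. Subtracting $\frac{a+b}2M$ from each $M_k$ leaves this sum unchanged. Strong convexity of $B$ then gives

$$B(\bar w^t)-B(w^*)\le\frac{\|\nabla B(\bar w^t)\|_{M^{-1}}^2}{2aK}\le\frac{(b-a)^2}{8a}\sum_k\|e_k-\bar e\|_M^2\le\frac{(b-a)^2}{4a^2}g_t.$$

This proves (7) with the new constants, and (8) follows. □

### 6.3 High-Dimensional Lasso

*Proof of Theorem 4.* Let $J$ be the set of $j\notin I^*$ in the support of some block solution of pass $t$. For each $j\in J$, some $k$ has $|\mu_j^{(k)}-\mu_j^*|\ge\lambda/2$. Hence

$$\frac{\lambda^2}4\le K\sum_{l=1}^K\sum_{i\in\{t-1,t\}}\big(\Phi_l^T(\alpha_l^i-\alpha_l^*)\big)_j^2.$$

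Sum over any $J'\subseteq J$ of size at most $n$, and use (11), which needed no rank assumption. This gives $|J'|\le16K\Lambda g_{t-1}/\lambda^2<n-|I^*|$. It follows that $|J\cup I^*|<n$.

Both $w^*$ and all the $w_k$ are supported on $J\cup I^*$. The proof of (7) therefore applies with the Gram matrices restricted to this set. The hypothesis persists in later passes because $g_t$ is nonincreasing. □

## 7 Appendix-B. Analysis of a Single Pass

In this appendix, $\mu_k$ is the value of $\mu$ after block $k$ of the first pass, and

$$e_k=w_k-w^\natural,\qquad r_k=\Phi_ke_k-\varepsilon_k,\qquad\gamma_k=\Phi_k^Tr_k=\mu_k-\mu_{k-1}.$$

Let $\mu^\natural=-\lambda\,\mathrm{sign}(w^\natural)$, and define

$$I(\mu)=S\cup\{j:|\mu_j|>\lambda/2\},\qquad D_k=\lambda\|w^\natural\|_1+\langle\mu_k,w^\natural\rangle=\sum_{j\in S}|w_j^\natural|\,|\mu_{k,j}-\mu_j^\natural|.$$

Put $\rho=\lambda\sqrt s/m$. Conditions (9) imply

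$$m\rho^2\le\sigma^2N,\qquad K\rho^2\le\sigma^2sN,\qquad K\sigma^2sL\le m\rho^2. \tag{13}$$

The constants $C,c$ never depend on $A$, and $A_0$ is chosen last.

The plan is to write $\gamma_k$ as $m_k\Sigma e_k$ plus a martingale increment and a small remainder. The weighted error in (6) is then controlled by the movement of $\mu$.

### 7.1 Deterministic Bounds

Call a block $(X,\varepsilon)$ *regular* if, for all $u\in\mathbb R^d$,

- (R1) $\big|\,\|Xu\|-\sqrt m\|\Sigma^{1/2}u\|\,\big|\le3\sqrt{\|u\|_0L}\,\|\Sigma^{1/2}u\|$;
- (R2) $\|Xu\|\ge\frac14\sqrt m\|\Sigma^{1/2}u\|-9\sqrt L\|u\|_1$;
- (R3) $\|\varepsilon\|\le2\sigma\sqrt m$ and $\|X^T\varepsilon\|_\infty\le6\sigma\sqrt{mL}$.

The singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ [4]. Taking $x=2\sqrt{nL}$ and a union bound over supports gives (R1). Theorem 1 of [12] gives (R2) except with probability $Ce^{-cm}$. Gaussian tail bounds give (R3).

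So, with probability at least $1-Ce^{-L}$, all blocks are regular, and so is the whole data set viewed as a block of size $N$. For a regular block, $\|X^T\varepsilon\|_\infty\le\lambda/4$ and

$$\tfrac12\sqrt{m/\kappa}\,\|u\|\le\|Xu\|\le2\sqrt m\,\|u\|\qquad\text{if }\|u\|_0\le m/(36L). \tag{14}$$

The first lemma adapts the usual cone and sparsity arguments for the Lasso [3].

**Lemma 2 (One Step).** *Suppose $|I(\mu_{k-1})|\le65\kappa s$ and block $k$ is regular. Then $w_k$ is unique and $\|e_k\|\le C\rho$. The set $I(\mu_{k-1})\cup\{j:|\gamma_{k,j}|\ge\lambda/2\}$ contains $J=\mathrm{supp}(w_k)$ and has size at most $Cs$. With $X=\Phi_k$, the vector $h_k=(X_J^TX_J)^{-1}X_J^Tr_k$, extended by zeros, satisfies*

$$\|h_k\|\le C\big(\|e_k\|+\rho/\sqrt K\big).$$

*Proof.* Drop the index $k$ and write $I=I(\mu_{k-1})$. Always $|\gamma_j|\le2\lambda$. For $j\notin I$, we have $e_j=w_j$, and (5) gives $\gamma_jw_j\le-\frac\lambda2|w_j|$. This proves the containment of $J$. It also gives

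$$\|Xe\|^2=\langle\gamma+X^T\varepsilon,e\rangle\le\tfrac94\lambda\|e_I\|_1-\tfrac14\lambda\|e_{I^c}\|_1.$$

Hence $\|e\|_1\le10\sqrt{|I|}\,\|e\|$, and (R2) yields $\|Xe\|\ge c\sqrt m\|e\|$. Substituting back gives $\|e\|\le C\rho$ and $\|Xe\|\le C\sqrt m\rho$.

If $|\gamma_j|\ge\lambda/2$, then $|X_j^TXe|\ge\lambda/4$. For any $n\le m/(36L)$ such indices, (14) gives $\sqrt n\lambda/4\le2\sqrt m\|Xe\|\le C\lambda\sqrt s$. Since $m/L\ge A^2s$ and $A$ is large, there are at most $Cs$ such indices in total.

All minimizers have the same residual, so they are all supported on the stated set. Uniqueness follows from (14). Finally, (14) and (R3) give $\|h\|\le C(\|e\|+\sigma\sqrt{sL/m})$, and (13) completes the proof. □

In particular, $m_k\ge m/2$ under the hypotheses of Lemma 2.

Let $\mathcal G_k$ be the event that blocks $1,\dots,k$ are regular and $|I(\mu_l)|\le65\kappa s$ for all $l\le k$. Define the predictable scales

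$$a_1=\sigma+\rho,\qquad a_k=(\sigma+\|e_{k-1}\|)\mathbf 1_{\mathcal G_{k-1}}\quad(k\ge2).$$

**Lemma 3 (Total Error).** *On $\mathcal G_{k-1}$, if block $k$ is regular, then*

$$\frac{D_k}m+\sum_{l\le k}\big(\|e_l\|^2+\|h_l\|^2\big)\le C\rho^2,\qquad\|e_k\|+\frac{\|r_k\|}{\sqrt m}\le Ca_k.$$

*Consequently, $\sum_kma_k^2\le C\sigma^2N$ and $\max_ka_k\le C(\sigma+\rho)$ always hold.*

*Proof.* If $j\in S$ and $\mu_{1,j}\ne\mu_j^\natural$, then $w_{1,j}$ is zero or has the wrong sign, so $|e_{1,j}|\ge|w_j^\natural|$. Thus $D_1\le2\lambda\sqrt s\|e_1\|\le Cm\rho^2$.

By (5), $\langle\gamma_l,w_l\rangle=-\lambda\|w_l\|_1-\langle\mu_{l-1},w_l\rangle\le0$. Since $e_l$ is $Cs$-sparse,

$$D_{l-1}-D_l\ge\langle\gamma_l,e_l\rangle=\|\Phi_le_l\|^2-\langle\Phi_l^T\varepsilon_l,e_l\rangle\ge cm\|e_l\|^2-C\sigma^2sL.$$

Summing over $2\le l\le k$ and using (13) and Lemma 2 gives the first bound.

For $k\ge2$, the penalty $\lambda\|w\|_1+\langle\mu_{k-1},w\rangle$ in (4) is nonnegative and vanishes at $w_{k-1}$. Hence $\|r_k\|\le\|\Phi_ke_{k-1}-\varepsilon_k\|\le2\sqrt m\,a_k$, and (14) then bounds $\|e_k\|$. For $k=1$, use Lemma 2. The last claim follows from the first bound and (13). □

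### 7.2 Martingale Decomposition

The solution $w_k$ depends on $\Phi_k$, so $\gamma_k-m\Sigma e_k$ need not have mean zero. We correct it by Gaussian integration by parts, as Bellec and Zhang [2] do for a single regularized fit. The tail bound uses the classical change of variables for Gaussian measures [16].

**Lemma 4 (Exponential Stein Bound).** *Let $X\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,\Sigma)$ rows. Let $\varphi:\mathbb R^{m\times d}\to\mathbb R^m$ be $a$-Lipschitz in the Frobenius norm, with $\|\varphi\|\le a\sqrt m$. Put*

$$(\mathrm{div}\,\varphi)_j=\sum_i\frac{\partial\varphi_i}{\partial X_{ij}},\qquad\xi=X^T\varphi-\Sigma\,\mathrm{div}\,\varphi.$$

*Then $\mathbb Ee^{\langle u,\xi\rangle}\le\exp(\frac32ma^2\|u\|^2)$ whenever $a\|u\|\le\frac12$.*

*Proof.* The map $X\mapsto X-\varphi(X)(\Sigma u)^T$ is the identity minus a contraction, so it is a bi-Lipschitz bijection. Its Jacobian determinant is $\det(I_m-Q)$, where $Qx=\mathrm d\varphi[x(\Sigma u)^T]$. Here $\|Q\|\le a\|u\|$ and $\mathrm{tr}\,Q=\langle u,\Sigma\,\mathrm{div}\,\varphi\rangle$. Changing variables in the Gaussian density gives

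$$1=\mathbb E\Big[\det(I_m-Q)\exp\big(\langle u,X^T\varphi\rangle-\tfrac12\|\varphi\|^2u^T\Sigma u\big)\Big].$$

For complex $|z|\le\frac12$, we have $|\log(1-z)+z|\le|z|^2$. Applying this to the eigenvalues of $Q$ gives $\log\det(I_m-Q)\ge-\mathrm{tr}\,Q-ma^2\|u\|^2$. The claim follows. □

Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ blocks.

**Lemma 5 (Decomposition).** *There are adapted vectors $\xi_k$ such that*

$$\mathbb E_{k-1}e^{\langle u,\xi_k\rangle}\le e^{Cma_k^2\|u\|^2}\qquad\text{whenever }a_k\|u\|\le c. \tag{15}$$

*Almost surely on $\mathcal G_{k-1}$, if block $k$ is regular, then*

$$\mu_k-\mu_{k-1}=\Sigma(m_ke_k-h_k)+\xi_k. \tag{16}$$

*Proof.* Set $\xi_k=0$ outside $\mathcal G_{k-1}$. On $\mathcal G_{k-1}$, condition on the past and on $\varepsilon_k$. View the residual $r$ as a function of the design, on the set $\mathcal X$ of designs that make the block regular.

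Take $X,X'\in\mathcal X$, and put $Z=X-X'$ and $\delta=e-e'$. Then $r-r'=X\delta+Ze'$. Monotonicity of the subdifferential in (5) gives

$$0\ge\langle\gamma-\gamma',\delta\rangle=\|X\delta\|^2+\langle Ze',X\delta\rangle+\langle r',Z\delta\rangle.$$

The vector $\delta$ is $Cs$-sparse. So (14) and Lemma 3 imply $\|X\delta\|\le Ca_k\|Z\|_F$, and $r$ is $Ca_k$-Lipschitz on $\mathcal X$.

Extend $r$ to all designs by Kirszbraun's theorem, and project onto the ball of radius $Ca_k\sqrt m$. This gives a function $\varphi$ that agrees with $r$ on $\mathcal X$. The Lipschitz bound, the norm bound and almost-everywhere agreement with $r$ are Borel conditions, so measurable selection lets us choose $\varphi$ measurably in the conditioning variables. Define $\xi_k$ from $\varphi$ as in Lemma 4. This proves (15).

It remains to compute the divergence. For a fixed support $J$ with $|J|<m$ and fixed signs, the stationarity equations determine a residual that depends only on $(X_J,y_k)$. This residual is nonzero almost surely. Since $(X,y_k)$ has a density, $|\mu_{k-1,j}+X_j^Tr|\ne\lambda$ almost surely for every $j\notin J$. The support and signs are therefore locally constant at almost every point of $\mathcal X$.

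Differentiating $r=Xe-\varepsilon_k$ and $X_J^Tr=\text{const}$ gives

$$\mathrm dr=(I_m-P)\,\mathrm dX\,e-X_J(X_J^TX_J)^{-1}(\mathrm dX_J)^Tr,$$

where $P$ projects onto the range of $X_J$. Hence $\mathrm{div}\,r=(m-|J|)e-h$. The derivatives of $\varphi$ and $r$ agree almost everywhere on $\mathcal X$, which proves (16). □

Expanding (15) at $u=0$ shows that

$$\mathbb E_{k-1}\xi_k=0,\qquad\mathbb E_{k-1}\xi_{k,j}^2\le Cma_k^2. \tag{17}$$

Put $\tau=\sqrt{L/N}/\sigma$. By (9) and Lemma 3, $\tau a_k\le C/A$ and $\tau^2\sum_kma_k^2\le CL$. For predictable vectors $\|u_l\|\le1$, the maximal inequality for the exponential supermartingale given by (15) yields

$$\Pr\Big[\max_k\sum_{l\le k}\langle u_l,\xi_l\rangle>C\lambda/A\Big]\le e^{-2L}. \tag{18}$$

Similarly, (15) with $\|u\|=\sqrt{L/m}/a_k$ gives $|\xi_{k,j}|\le Ca_k\sqrt{mL}$, except with probability $2e^{-2L}$.

Define

$$\Xi_k=\sum_{l\le k}\xi_l,\qquad z_k=\mu_k-\mu^\natural-(\Xi_k)_{S^c},\qquad\omega_k=(1+1/K)^{-k}.$$

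Let $\Omega_k$ be the event that, for every $l\le k$, block $l$ is regular and

$$\|\Xi_l\|_\infty\le\lambda/8,\qquad\|\xi_l\|_\infty\le Ca_l\sqrt{mL},$$

$$\sum_{i\le l}\omega_{i-1}\langle\Sigma^{-1}z_{i-1},(\xi_i)_S\rangle\,\mathbf 1\{\|z_{i-1}\|^2\le4\kappa s\lambda^2\}\le Cs\lambda^2/A.$$

Let $\Omega$ be the event that $\Omega_K$ holds and the whole data set is regular. The preceding bounds and a union bound give $\Pr[\Omega]\ge1-Ce^{-L}$.

### 7.3 Distance to the True Face

Write $\|z\|_*^2=z^T\Sigma^{-1}z$, so that $\|z\|^2\le\|z\|_*^2\le\kappa\|z\|^2$. Let

$$\mathcal C=\{\pi:\|\pi\|_\infty\le\lambda,\ \pi_S=\mu_S^\natural\}.$$

We compare $\mu_k$ with a point of $\mathcal C$ that moves with the noise in all but $O(s)$ coordinates. Only those $O(s)$ coordinates then contribute variance.

**Lemma 6 (Descent).** *On $\Omega_k\cap\mathcal G_{k-1}$, suppose a vector $\pi$ and an index set $I$ satisfy $\pi':=\pi+(\xi_k)_{I^c}\in\mathcal C$. Then*

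$$\|\mu_k-\pi'\|_*^2+mD_k\le\Big(1+\frac1K\Big)\|\mu_{k-1}-\pi+(\xi_k)_I\|_*^2+(K+1)\|h_k\|^2.$$

*Proof.* Let $z=\mu_k-\pi'$. By (5), $\langle z,w_k\rangle\le0$. Also $\langle z,w^\natural\rangle=D_k$, so $\langle z,e_k\rangle\le-D_k$. Since $2m_k\ge m$,

$$\|z\|_*^2+mD_k\le\|z-m_k\Sigma e_k\|_*^2=\|\mu_{k-1}-\pi+(\xi_k)_I-\Sigma h_k\|_*^2,$$

where the equality is (16). Apply Young's inequality and $\|\Sigma h_k\|_*\le\|h_k\|$. □

*Proof of Theorem 5.*

**Step 1: The iterates stay sparse.** We show by induction that $\Omega_k$ implies $\mathcal G_k$ and $\|z_k\|_*^2\le4\kappa s\lambda^2$. Initially $\|z_0\|_*^2\le\kappa s\lambda^2$.

For each $l\le k$, apply Lemma 6 with $I=S$ and $\pi=\mu^\natural+(\Xi_{l-1})_{S^c}$. Multiply by $\omega_l$ and sum. The definition of $\Omega_k$, Lemma 3 and (13) give

$$\omega_k\|z_k\|_*^2\le\kappa s\lambda^2+\frac{Cs\lambda^2}A+\kappa\sum_{l\le k}\|(\xi_l)_S\|^2+K\sum_{l\le k}\|h_l\|^2\le\Big(\kappa+\frac CA\Big)s\lambda^2.$$

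Since $\omega_k\ge1/3$, the claimed bound follows for large $A$. Every $j\in I(\mu_k)\setminus S$ has $|z_{k,j}|>\lambda/4$. Hence $|I(\mu_k)|\le s+64\kappa s$, which closes the induction. Lemma 2 now gives uniqueness and sparsity on $\Omega$.

**Step 2: Strong coordinates reach the face.** This step is a stochastic analogue of the exponential decay argument in [11]. Let

$$V_k=\min_{\pi\in\mathcal C}\|\mu_k-\pi\|_*^2,\qquad v_k=(\mu_k-\mu^\natural)_S.$$

Then $\|v_k\|^2\le V_k\le\kappa\|v_k\|^2$. Since $\|v_k\|_\infty\le2\lambda$,

$$mD_k\ge\frac{m\beta}{2\lambda}\big(\|v_k\|^2-4\lambda^2s_\beta\big)\ge\theta\big(V_k-4\kappa\lambda^2s_\beta\big),\qquad\theta=\frac{m\beta}{2\kappa\lambda}.$$

On $\Omega_{k-1}$, let $\pi$ attain $V_{k-1}$, and put $I=S\cup\{j:|\pi_j|>3\lambda/4\}$. Both are determined by the first $k-1$ blocks. Step 1 gives $V_{k-1}\le4\kappa s\lambda^2$. Each $j\in I\setminus I(\mu_{k-1})$ has $|\mu_{k-1,j}-\pi_j|>\lambda/4$, so $|I|\le129\kappa s$. On $\Omega_k$ we have $\|\xi_k\|_\infty\le\lambda/4$, so Lemma 6 applies.

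Set $x_k=\mathbb E[V_k\mathbf 1_{\Omega_k}]$, and take expectations in Lemma 6 over $\Omega_k$. In the first term on the right, enlarge $\Omega_k$ to $\Omega_{k-1}$ and use (17). This gives

$$(1+\theta)x_k\le(1+1/K)x_{k-1}+4\kappa\theta\lambda^2s_\beta+\delta_k,$$

where

$$\delta_k=C\,\mathbb E\big[sma_k^2+K\|h_k\|^2\mathbf 1_{\Omega_k}\big].$$

Lemma 3 and (13) give $\sum_k\delta_k\le C\sigma^2sN$. Unrolling the recursion from $x_0\le\kappa s\lambda^2$ yields

$$x_q\le C\big[s\lambda^2(1+\theta)^{-q}+s_\beta\lambda^2+\sigma^2sN\big]. \tag{19}$$

**Step 3: The dual vector moves little afterwards.** Work on $\Omega_q$ and fix $I=I(\mu_q)$. For $k\ge q$, define

$$\pi_k=\mu_q-v_q+(\Xi_k-\Xi_q)_{I^c},\qquad z_k'=\mu_k-\pi_k.$$

On $\Omega_k$, the entries of $\pi_k$ outside $I$ have magnitude at most $\lambda/2+\lambda/4$. Thus $\pi_k\in\mathcal C$. Also $z_q'=v_q$, so $\|z_q'\|_*^2\le\kappa V_q$. Taking expectations in Lemma 6 as in Step 2, and dropping $D_k\ge0$, gives

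$$\mathbb E\big[\|z_K'\|^2\mathbf 1_\Omega\big]\le C(x_q+\sigma^2sN).$$

Summing (16) shows that, on $\Omega$,

$$\sum_{k>q}m_ke_k=\Sigma^{-1}\big(z_K'-z_q'-(\Xi_K-\Xi_q)_I\big)+\sum_{k>q}h_k.$$

By (17), the martingale term has second moment at most $C\sigma^2sN$ on $\Omega_q$. By Lemma 3, the last sum has squared norm at most $CK\rho^2\le C\sigma^2sN$ on $\Omega$. Finally, $\sum_{k>q}m_k\ge N/4$. Dividing by this sum and using (19) proves (10). □

*Proof of Corollary 1.* On $\Omega$, the sparsity argument of Lemma 2 applies to the whole data set with $\mu=0$. Therefore $w^*$ is unique and $Cs$-sparse, and $|I^*|\le Cs$.

(i) By (3), (14) and Lemma 3,

$$g_1\le F(w^\natural)-G(\alpha^1)=\tfrac12\sum_k\|\Phi_ke_k\|^2+D_K\le Cs\lambda^2/m.$$

Thus Theorem 4 applies to every $t\ge2$, with $\Lambda=4m$ and $n=\lceil CKs\rceil$. The assumption $m\ge A^2KsL$ ensures $n\le m/(36L)$. By (R1) and (2), $\chi_n-1\le CKsL/m$ and $\psi_n\le9$. Letting $t\to\infty$ in (7) proves the claim.

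(ii) The upper bound is (10) with $\beta=\beta_0$. For the lower bound, let $e=w^*-w^\natural$ and note that $\beta_0\ge\lambda/N$. For each $j\in S$ there are two cases. If $w_j^*=0$, then $N|e_j|\ge\lambda$. Otherwise $|\mu_j^*|=\lambda$, so $|(\Phi^T\Phi e)_j|\ge3\lambda/4$. By (14) for the whole data set,

$$\tfrac9{16}s\lambda^2\le N^2\|e\|^2+\|\Phi_S^T\Phi e\|^2\le17N^2\|e\|^2.$$

Hence $\|e\|^2\ge s\lambda^2/(31N^2)$. Optimality of $w^*$ then gives $F(w^\natural)-F^*\ge\frac12\|\Phi e\|^2\ge cs\lambda^2/N$. □
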